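# Confirmation Bias in Changing Social Networks: Optimal Mixing Rates for the Two-Consensus Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes (2023) studies agents who read ambiguous public signals in the light of their current opinions and average their beliefs over a fixed, strongly connected network. His main result is that society reaches one of two consensuses, one left-biased and one right-biased. I extend this result to networks that change over time, assuming that agents are equally biased or that the networks share a vector of social influence. The conditions involve a mixing time $\ell_t$, which is bounded in his setting. Society almost surely reaches one of the two consensuses: i) when the network may react to opinions, if $\ell_t=o(\log t)$; ii) when the network is exogenous, if $\ell_t=o(\sqrt{t\log\log t})$; and iii) when the network is exogenous and the state lies outside a countable set, if $\ell_t=o(t)$. Two-agent examples show that none of these rates can be improved. For equally biased agents, I also find the exact constant in ii). Just beyond the first two rates, a third, centrist consensus becomes possible.

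*JEL Classification:* C11, D83, D85. *Keywords:* social learning, confirmation bias, time-varying networks, law of the iterated logarithm.

## 1. Introduction

Evidence on public questions often admits two readings, and people tend to choose the one that agrees with what they already think. They also talk to each other, so one person's reading becomes part of another person's belief. Who talks to whom rarely stays the same. Contacts lapse, attention fades, and online platforms rearrange exposure in response to the opinions they observe. In this study, I ask how much communication is needed for the long-run predictions of a model of confirmation bias to survive such changes.

I work with the model of Fernandes (2023). Agents learn about a state $\theta\in[0,1]$ from public signals, a fraction $\mu$ of which is ambiguous. Each agent tends to count an ambiguous signal in favor of the side she currently holds, and she averages her belief parameters with those of her neighbors. Proposition 4 of that paper states that, on a fixed and strongly connected network, all opinions converge almost surely to the same one of the two values

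$$
\bar y_l=(1-\mu)\theta+\mu(1-\bar\gamma),\qquad \bar y_r=(1-\mu)\theta+\mu\bar\gamma. \tag{1}
$$

Here $\bar\gamma$ is the average intensity of bias, weighted by social influence.

I let the network change at every date and impose no connectivity at any single date. So that $\bar\gamma$ keeps its meaning, I assume throughout that agents are equally biased or that the networks have a common influence vector. The speed of communication is measured by a mixing time $\ell_t$, roughly the number of past signals that society has not yet pooled at date $t$.

The two-consensus conclusion turns out to be governed by three different scales.

| Network | States covered | Sufficient condition | What can happen if $o$ is replaced by $O$ |
|---|---|---|---|
| May react to opinions | All | $\ell_t=o(\log t)$ | Consensus at $1/2$, on an interval of states |
| Exogenous | All | $\ell_t=o(\sqrt{t\log\log t})$ | Consensus at $1/2$ |
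| Exogenous | All but countably many | $\ell_t=o(t)$ | Lasting disagreement, on an interval of states |

The consensus at $1/2$ lies strictly between the two values in (1). In the examples that produce it, opinions merge while the agents remain on opposite sides forever. For equally biased agents, I determine the exact critical constant in the second row. All optimality claims are worst-case claims over networks, and they are established with two equally biased agents.

Section 2 discusses related work, and Section 3 sets out the model. Section 4 contains the convergence results, Section 5 shows that they are optimal, and Section 6 concludes. Appendix A collects auxiliary lemmas, and Appendix B proves the propositions.

## 2. Literature review and contribution

Rabin and Schrag (1999) show that a single agent who misreads contrary evidence can become convinced of a false hypothesis. Fryer, Harms and Jackson (2019) introduce the rule for interpreting ambiguous signals that is used below. Fernandes (2023) combines that rule with averaging in the manner of Jadbabaie et al. (2012), and his paper is the closest to this one. The model, apart from the changing network, and the values in (1) are his. Sikder et al. (2020) study a different network model of confirmation bias, and Rodríguez Farrés and Cerquides (2026) let agents share their interpretations over static networks.

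His Proposition 4 is the special case of Proposition 3 below in which the network is constant. My proof does not use his convergence lemma (his Lemma 4). For a lone agent, that lemma appeals to exchangeability of the interpreted signals, which fails in general. Starting from a uniform prior, such an agent records $(1,0)$ with probability $\bar y_r(1-\bar y_r)$ and $(0,1)$ with probability $(1-\bar y_r)\bar y_l$.

Changing networks have been studied extensively for agents who read their signals correctly. Molavi, Tahbaz-Salehi and Jadbabaie (2018) and Oukaci, Rodríguez Farrés and Cerquides (2026) obtain learning when the weights on neighbors decay more slowly than $1/t$. Uribe and Jadbabaie (2018) and Parasnis, Franceschetti and Touri (2020) treat intermittent connectivity. The third row of the table is the counterpart of these conditions. The first two rows arise because confirmation bias creates an unstable point between two stable outcomes.

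Avoidance of unstable points is classical for urns and stochastic approximation (Hill, Lane and Sudderth, 1980; Pemantle, 1990; Raimond and Tarrès, 2023). Crimaldi, Louis and Minelli (2020) study the limits of interacting nonlinear reinforced processes. In the present model the drift is discontinuous at the unstable point, and a slowly mixing network can make that point a limit. The contribution is to determine how slow the network must be for this to happen.

Three ideas in the proofs are borrowed. Comparing ordered copies of a process goes back, for urns, to Hill, Lane and Sudderth (1980). The logarithmic scale comes from long runs, as in Erdős and Rényi (1970). Hiding a perturbation at a randomly chosen location is a standard device in minimax testing (Ingster and Suslina, 2003).

## 3. The model

**Notation.** Vectors are columns, and inequalities between them hold entry by entry. I write $\mathbf 1$ for the vector of ones, $\mathbb I$ for the identity matrix, $\|v\|=\max_i|v_i|$, and $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. For $t\ge3$, let

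$$\phi(t)=\sqrt{2t\log\log t}.$$

Constants in almost sure $O(\cdot)$ bounds may be random.

### 3.1. Network structure

There are $n\ge2$ agents. At date $t=0,1,\dots$, their attention is described by a row-stochastic matrix $\hat g_t$. An agent $i$ who listens to nobody has $(\hat g_t)_{ii}=1$. Given a self-reliance parameter $b\in(0,1)$, put

$$W_t=b\,\mathbb I+(1-b)\hat g_t,\qquad \Phi(k,t)=W_{t-1}\cdots W_k,\qquad \Phi(t,t)=\mathbb I.$$

The Dobrushin coefficient of a stochastic matrix $M$ is $\delta(M)=\frac12\max_{i,j}\sum_r|M_{ir}-M_{jr}|$. It lies in $[0,1]$, is convex and submultiplicative, and satisfies $\operatorname{osc}(Mv)\le\delta(M)\operatorname{osc}(v)$ (Seneta, 1981).

**Definition 1** (mixing time). The mixing time at date $t$ is $\ell_t=\sum_{k=1}^t\delta(\Phi(k,t))$.

For example, if all information is pooled once every $L$ periods, then $\ell_t\le L$. If nobody ever communicates, then $\ell_t=t$.

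### 3.2. Signals, initial beliefs and opinions

Fix a state $\theta\in[0,1]$ and an ambiguity level $\mu\in(0,1)$. The public signals $s_1,s_2,\dots$ are independent. Each equals $1$ with probability $(1-\mu)\theta$, equals $0$ with probability $(1-\mu)(1-\theta)$, and is ambiguous with probability $\mu$.

Agent $i$ holds a Beta belief with parameters $\alpha_{i,t},\beta_{i,t}$, starting from given values $\alpha_{i,0},\beta_{i,0}\ge1$. Her *opinion* is $y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$. The *disagreement* in society is $\Delta_t=\operatorname{osc}(y_t)$.

### 3.3. Interpretation of ambiguous signals

Agent $i$ has bias $\gamma_i\in[\frac12,1]$. Let $\psi_{i,t}=\gamma_i$ if $y_{i,t-1}\ge\frac12$, and $\psi_{i,t}=1-\gamma_i$ otherwise. Let $u_1,u_2,\dots$ be independent uniform draws from $[0,1]$, independent of the signals.

Unambiguous signals are recorded as they are. Agent $i$ records an ambiguous $s_t$ as $1$ if $u_t\le\psi_{i,t}$, and as $0$ otherwise. Her record is denoted by $s^{(1)}_{i,t}$, and $s^{(0)}_{i,t}=1-s^{(1)}_{i,t}$.

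### 3.4. Belief evolution

The belief parameters evolve according to

$$\alpha_{t+1}=W_t\alpha_t+b\,s^{(1)}_{t+1},\qquad \beta_{t+1}=W_t\beta_t+b\,s^{(0)}_{t+1}.$$

The network may be random, but it cannot anticipate signals. Formally, there is a filtration $(\mathcal F_t)$ such that $W_t,s_t,u_t$ are $\mathcal F_t$-measurable and $(s_{t+1},u_{t+1})$ is independent of $\mathcal F_t$. In particular, $W_t$ may depend on all past and present opinions.

**Definition 2** (exogenous network). The network is *exogenous* if the whole sequence $(W_t)$ is independent of $(s_t,u_t)_{t\ge1}$ and its law does not depend on $\theta$.

The following assumption is in force throughout.

**Assumption 1.** Either all the $\gamma_i$ are equal, or there is a deterministic stochastic vector $\pi$ with $\pi^\top W_t=\pi^\top$ for all $t$.

Set $\bar\gamma=\pi^\top\gamma$, where $\pi$ is any stochastic vector if the biases are equal, and define $\bar y_l,\bar y_r$ by (1). The second alternative covers fixed networks, symmetric weights, and a fixed network used with varying intensity.

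## 4. Theoretical results

### 4.1. Possible consensuses

I begin with what society can agree on when nothing is known about the speed of communication. Let $\mathcal C$ be the event that all opinions converge to $\frac12$.

**Proposition 1** (three consensuses). *Almost surely on the event $\{\Delta_t\to0\}$, one of the following holds:*

1. *all opinions are eventually at least $\frac12$ and converge to $\bar y_r$;*
2. *all opinions are eventually below $\frac12$ and converge to $\bar y_l$;*
3. *$\mathcal C$ occurs, and $\bar y_l\le\frac12\le\bar y_r$.*

The third case gives a new limit only if $\bar y_l<\frac12<\bar y_r$. I call such a state *bistable*. Put

$$m=(1-\mu)(2\theta-1),\qquad \lambda=\mu\,(2\max_i\gamma_i-1).$$

These numbers measure the pull of the evidence and the pull of the strongest bias. Bistability means $|m|<\mu(2\bar\gamma-1)$, which implies $|m|<\lambda$. In a bistable state, define

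$$\sigma=\sqrt{1-\lambda+m^2/\lambda}.$$

If, in addition, the biases are equal and $0<\theta<1$, define

$$\rho_+=\frac{1-\bar y_r}{\bar y_r},\qquad \rho_-=\frac{\bar y_l}{1-\bar y_l},\qquad c_\pm=\frac1{\log(1/\rho_\pm)}.$$

The next result shows that a centrist consensus cannot be reached quickly. It makes no assumption on the mixing time.

**Proposition 2** (centrism requires disagreement).

*(a) In a bistable state, almost surely on $\mathcal C$,*
$$\limsup_{t\to\infty}\frac{t\Delta_t}{\log t}>0.$$
*If the biases are equal and $0<\theta<1$, this upper limit is at least $(c_++c_-)/2$.*

*(b) In a bistable state with an exogenous network, almost surely on $\mathcal C$,*
$$\limsup_{t\to\infty}\frac{t\Delta_t}{\phi(t)}\ \ge\ \begin{cases}\sigma&\text{if the biases are equal,}\\ \sigma/2&\text{otherwise.}\end{cases}$$

*(c) For a given exogenous network and given $\mu$, $b$, biases and priors, there are at most countably many states $\theta$ with $P(\mathcal C)>0$.*

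To stay at the center, society has to remain divided, because unanimity reinforces itself. A network that observes opinions can offset ordinary fluctuations in the evidence, so the division need only be wide enough to absorb unusual runs of signals. An exogenous network cannot make such corrections, so the division must absorb the accumulated noise.

### 4.2. Two consensuses in changing networks

Fast mixing keeps disagreement below these bounds, which gives the main result.

**Proposition 3** (two consensuses). *Under Assumption 1, fix any priors. In each of the following cases, almost surely, either all opinions converge to $\bar y_l$ or all converge to $\bar y_r$.*

*(a) $\ell_t=o(\log t)$ almost surely.*

*(b) The network is exogenous and $\ell_t=o(\phi(t))$ almost surely. In a bistable state, it suffices that the network be exogenous and that, almost surely,*
$$\limsup_{t\to\infty}\frac{\ell_t}{\phi(t)}<\begin{cases}\sigma/\lambda&\text{if the biases are equal,}\\ \sigma/(2\lambda)&\text{otherwise.}\end{cases}$$

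*(c) The network is exogenous, $\ell_t=o(t)$ almost surely, and $\theta$ lies outside the countable set of Proposition 2(c).*

*(d) The state is not bistable and $\ell_t=o(t)$ almost surely.*

*Moreover, in cases (a)–(c) with a bistable state, almost surely all agents stay on the same side of $\frac12$ from some date on, and each opinion is within $O((\ell_t+\phi(t))/t)$ of the limit.*

The conditions are easy to check for familiar networks.

**Corollary 1** (fixed, reactive and fading networks). *Let $W=b\mathbb I+(1-b)\hat g$ be a fixed, strongly connected network. Society almost surely reaches $\bar y_l$ or $\bar y_r$ in each of these settings.*

1. *$W_t=W$ for all $t$.*
2. *The weights react to opinions in any way consistent with Assumption 1, but stay above a positive constant on the links of $W$.*
3. *$W_t=\mathbb I+\varepsilon_t(W-\mathbb I)$, where $\varepsilon_t\in(0,1]$ is deterministic and nonincreasing, and $\varepsilon_t\phi(t)\to\infty$. If only $t\varepsilon_t\to\infty$, the conclusion holds in all but countably many states.*

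The first item is Proposition 4 of Fernandes (2023).

## 5. Two partisans: optimality of the mixing rates

Each of the three rates is already optimal in a society of one right-partisan and one left-partisan.

**Proposition 4** (optimality). *Let $n=2$, let the biases be equal, let $\theta\in(0,1)$ be bistable, and let $\eta>0$.*

*(a) For every $A>c_++c_-$, there are priors and a rule for choosing $W_t$ from observed beliefs such that $\ell_t=O(\log t)$ almost surely and, with probability at least $1-\eta$,*
$$\mathcal C\text{ occurs}\quad\text{and}\quad\limsup_t\ t\Delta_t/\log t\le A/2.$$
*The same priors and rule work in every state of a neighborhood of $\theta$.*

*(b) For every $c>\sigma/\lambda$, there are priors and a deterministic network with $\ell_t\sim c\,\phi(t)$ such that, with probability at least $1-\eta$,*
$$\mathcal C\text{ occurs}\quad\text{and}\quad t\Delta_t/\phi(t)\to\lambda c.$$

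*(c) For every sufficiently small $c>0$, there are priors and a deterministic network with $\ell_t\sim ct$ such that, in every state of a neighborhood of $\theta$, $\Delta_t\to\lambda c$ with probability at least $1-\eta$.*

Hence $o$ cannot be replaced by $O$ in Proposition 3(a), (b) or (c). For equal biases, the constants $(c_++c_-)/2$ and $\sigma$ in Proposition 2 and the constant $\sigma/\lambda$ in Proposition 3 are exact. Part (a) also shows that exogeneity cannot be dropped from Proposition 3(c).

**Example 1.** Take $\mu=0.6$, $\theta=0.8$ and $\gamma_i=1$, as in the simulations of Fernandes (2023). Then $\bar y_l=0.32$, $\bar y_r=0.92$, $\sigma^2=0.496$ and $\sigma/\lambda\approx1.174$. Every exogenous network with $\ell_t\le1.17\,\phi(t)$ for large $t$ leads to $0.32$ or $0.92$, whatever its size and whatever the priors. In contrast, some network with $\ell_t\sim1.18\,\phi(t)$ leads two partisans to $0.5$ with probability at least $0.99$.

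## 6. Conclusions

When agents are equally biased, or social influence is stable, the two-consensus prediction does not require a fixed network. The amount of communication it does require depends on how the network is formed. A mixing time below the logarithmic scale always suffices. For exogenous networks, the critical scale is $\sqrt{t\log\log t}$, and it becomes linear if countably many states are set aside. An intermediary that observes beliefs can therefore hold a divided society at the center while letting it mix far faster than any fixed schedule could.

I have not determined the critical constant for unequal biases, the behavior exactly at the critical constant, or the probability with which each of the two consensuses is selected.

## Appendix A. Auxiliary definitions and lemmas

Besides the strong law of large numbers and the Hoeffding–Azuma inequality, I use four known results. The first three are in Durrett (2019).

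- *Lévy's zero-one law.* If $E\in\mathcal F_\infty$, then $P(E\mid\mathcal F_t)\to1$ almost surely on $E$.
- *Conditional Borel–Cantelli lemma.* If $(\mathcal G_j)$ is a filtration, $B_j\in\mathcal G_{j+1}$, and $\sum_jP(B_j\mid\mathcal G_j)=\infty$ almost surely, then almost surely infinitely many $B_j$ occur.
- *Law of the iterated logarithm.* For i.i.d. centered $X_k$ with finite variance, $\limsup_t|\sum_{k\le t}X_k|/\phi(t)=\sqrt{\operatorname{Var}X_1}$ almost surely.
- *Inequality of von Bahr and Esseen (1965).* For independent centered $X_j$ and $1\le p\le2$, $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$.

**Scores.** Let $x_t=(\alpha_t-\beta_t)/b$ and $D_t=\operatorname{osc}(x_t)$. Then $y_{i,t}\ge\frac12$ exactly when $x_{i,t}\ge0$. Since $\alpha_{i,t}+\beta_{i,t}=bt+O(1)$ and $\|x_t\|\le t+O(1)$,

$$y_{i,t}=\frac12+\frac{x_{i,t}}{2t}+O(1/t),\qquad t\Delta_t=\frac{D_t}2+O(1),\qquad \mathcal C=\{x_t/t\to0\}. \tag{2}$$

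Society is *split* at date $t$ if $\min_ix_{i,t}<0\le\max_ix_{i,t}$.

Divide $[0,1]$ into consecutive intervals of lengths $(1-\mu)\theta$, $\mu$ and $(1-\mu)(1-\theta)$, corresponding to the signal $1$, the ambiguous signal and the signal $0$. Let $U_t$ be the point at relative position $u_t$ in the interval of $s_t$. The $U_t$ are i.i.d. uniform. Put

$$q_i^+=(1-\mu)\theta+\mu\gamma_i,\qquad q_i^-=(1-\mu)\theta+\mu(1-\gamma_i),$$

and let $q_{i,t}$ equal $q_i^+$ if $x_{i,t}\ge0$ and $q_i^-$ otherwise. Almost surely,

$$x_{t+1}=W_tx_t+\xi_{t+1},\qquad \xi_{i,t+1}=2\cdot\mathbb 1\{U_{t+1}\le q_{i,t}\}-1. \tag{3}$$

Consequently, for $r\le t$,

$$x_t=\Phi(r,t)x_r+\sum_{k=r+1}^t\Phi(k,t)\xi_k. \tag{4}$$

For a given sequence $(W_t)$, recursion (3) is *monotone*: lowering the $U_k$, or raising the $q_i^\pm$, weakly raises every $x_t$. This follows by induction, because $q_i^-\le q_i^+$.

All the thresholds lie in $[q^-,q^+]$, where $q^\pm=(1+m\pm\lambda)/2$. Let $\chi_k=\mathbb 1\{q^-<U_k\le q^+\}$, which has mean $\lambda$. Finally, define

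$$\zeta_k^\pm=\sum_i\pi_i\big(2\cdot\mathbb 1\{U_k\le q_i^\pm\}-1\big),\qquad S_t^\pm=\sum_{k=1}^t\zeta_k^\pm.$$

The random walks $S^+$ and $S^-$ have drifts $v_+=2\bar y_r-1$ and $v_-=2\bar y_l-1$. Bistability means $v_-<0<v_+$. With equal biases, both walks have steps $\pm1$, and $v_\pm=m\pm\lambda$.

**Lemma 1** (mixing bounds disagreement). *Let $Y_t=\sum_{k=1}^t\delta(\Phi(k,t))\chi_k$. Then $D_t\le D_0+2Y_t\le D_0+2\ell_t$. Moreover, for every $\eta>0$, almost surely*
$$|Y_t-\lambda\ell_t|\le\eta\ell_t+O(\log t).$$

*Proof.* The first claim follows from (4), since $\operatorname{osc}(\xi_k)\le2\chi_k$.

For the second, fix $t$, write $\delta_k=\delta(\Phi(k,t))$ for $1\le k\le t$, and set $\delta_0=0$. By submultiplicativity, $\delta_0\le\delta_1\le\dots\le\delta_t=1$. For either choice of sign, let $X_k=\pm(\chi_k-\lambda)-\eta$. Summation by parts gives

$$\sum_{k=1}^t\delta_kX_k=\sum_{r=1}^t(\delta_r-\delta_{r-1})\sum_{k=r}^tX_k\le\max_{1\le r\le t}\sum_{k=r}^tX_k.$$

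The $X_k$ are i.i.d. and bounded with negative mean, so $\mathbb Ee^{aX_1}\le1$ for some $a>0$. By Markov's inequality and a union bound, the maximum exceeds $(3/a)\log t$ with probability at most $t^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 2** (social score). *There is a sequence $z_t\in[\min_ix_{i,t},\max_ix_{i,t}]$ with*
$$\zeta^-_{t+1}\le z_{t+1}-z_t\le\zeta^+_{t+1}.$$
*The right inequality is an equality if $x_t\ge0$, and the left one is an equality if $x_t<0$. If the biases are unequal, then $z_t=\pi^\top x_t$.*

*Proof.* With unequal biases, Assumption 1 gives $\pi^\top x_{t+1}-\pi^\top x_t=\pi^\top\xi_{t+1}$, and the claims follow.

With equal biases, I use an absolute probability sequence (Kolmogorov, 1936). On each sample path, a diagonal argument gives dates $T_j\to\infty$ along which the first row of $\Phi(t,T_j)$ converges, for every $t$, to a stochastic vector $\pi_t^\top$. Then $\pi_{t+1}^\top W_t=\pi_t^\top$, so $z_t=\pi_t^\top x_t$ has increments $\pi_{t+1}^\top\xi_{t+1}$. Each $\xi_{i,t+1}$ equals $\zeta^+_{t+1}$ if $x_{i,t}\ge0$ and $\zeta^-_{t+1}$ otherwise, which proves the claims. ∎

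With equal biases, $z_t$ need not be adapted, and it is used only path by path.

**Lemma 3** (confinement). *Let the state be bistable. Let $h_t$ be deterministic with $h_{t+1}-h_t\to0$, and put*
$$E_h=\mathcal C\cap\{D_t\le h_t\text{ for all large }t\}.$$

*(i) If the biases are equal, then almost surely on $\mathcal C$ society is split at all large dates.*

*(ii) There is a deterministic constant $K$ such that, almost surely on $E_h$, $|z_t|\le h_t+K$ for all large $t$.*

*Proof.* If $x_t\ge0$ for all large $t$, or $x_t<0$ for all large $t$, then almost surely $z_t/t$ tends to $v_+$ or $v_-$, so $\mathcal C$ fails.

(i) Suppose $x_k\ge0$. If $S_t^+\ge S_k^+$ for all $t\ge k$, induction gives $x_t=\Phi(k,t)x_k+(S_t^+-S_k^+)\mathbf 1\ge0$ for all $t\ge k$. This event is independent of $\mathcal F_k$ and has a fixed positive probability, because $v_+>0$. The case $x_k<0$ is symmetric. Thus $P(\mathcal C\mid\mathcal F_k)$ is bounded away from $1$ whenever society is not split at $k$, and Lévy's law gives (i).

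(ii) With equal biases, this follows from (i). Otherwise $z_t=\pi^\top x_t$ is adapted. Let $v=\frac12\min(v_+,-v_-)$, and let $G_k$ be the event that, for all $t\ge k$,

$$S_t^+-S_k^+>v(t-k)-K\quad\text{and}\quad S_t^--S_k^-<-v(t-k)+K.$$

This event is independent of $\mathcal F_k$. By the strong law, we can choose $K$ so that $P(G_k)\ge\frac12$.

Take any $T$ so large that $h_{t+1}-h_t\le v$ for $t\ge T$, and put $E_{h,T}=\mathcal C\cap\{D_t\le h_t\text{ for all }t\ge T\}$. Suppose that $k\ge T$, that $z_k>h_k+K$, and that $G_k$ and $E_{h,T}$ both occur. If $t\ge k$ and $x_r\ge0$ for all $k\le r<t$, then

$$\min_ix_{i,t}\ge z_t-h_t=z_k+S_t^+-S_k^+-h_t>h_k+v(t-k)-h_t\ge0.$$

By induction $x_t\ge0$ for all $t\ge k$, which is almost surely incompatible with $\mathcal C$. The case $z_k<-h_k-K$ is symmetric. Hence $P(E_{h,T}\mid\mathcal F_k)\le\frac12$ on $\{|z_k|>h_k+K\}$. Apply Lévy's law and take the union over $T$. ∎

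**A perturbation of the signals.** In a bistable state, let $\kappa=-m/\lambda\in(-1,1)$ and

$$f(u)=\begin{cases}1,&u\le q^-,\\ \kappa,&q^-<u\le q^+,\\ -1,&u>q^+,\end{cases}\qquad F(q)=\int_0^qf(u)\,du.$$

Direct computation gives $\int_0^1 f=0$ and $\int_0^1f^2=\sigma^2$. Since $f$ is nonincreasing, $F\ge0$. Also,

$$2F(q)=\sigma^2+\kappa(2q-1)\qquad\text{for }q\in[q^-,q^+], \tag{5}$$

because both sides have slope $2\kappa$ and equal $1+m-\lambda$ at $q^-$. For $|\epsilon|<1$, the function $Q_\epsilon(q)=q+\epsilon F(q)$ is the strictly increasing distribution function of the density $1+\epsilon f$.

Fix $c\in(0,1)$ and an integer $R\ge2$. For a large integer $J$ and $J<j\le2J$, define blocks of dates and perturbation sizes by

$$\mathcal B_j=\{R^{j-1}+1,\dots,R^j\},\qquad L_j=|\mathcal B_j|,\qquad \epsilon_j=\frac c\sigma\sqrt{\frac{2\log J}{L_j}}.$$

Let $V_1,V_2,\dots$ be i.i.d. uniform. Independently, draw $j$ uniformly from $\{J+1,\dots,2J\}$. Set

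$$U'_k=Q_{\epsilon_j}^{-1}(V_k),\quad U''_k=Q_{-\epsilon_j}^{-1}(V_k)\quad\text{for }k\in\mathcal B_j,$$

and $U'_k=U''_k=V_k$ for all other $k$. Then $U'_k\le U''_k$ for every $k$.

**Lemma 4** (the perturbation is undetectable). *For every Borel set $E\subset[0,1]^{\mathbb N}$,*
$$\liminf_{J\to\infty}P(U'\in E,\ U''\in E)\ge P(V\in E).$$

*Proof.* With respect to the law of $V$, the law of $U'$ has density $J^{-1}\sum_j\Lambda_j$, where $\Lambda_j=\prod_{k\in\mathcal B_j}(1+\epsilon_jf(V_k))$. The $\Lambda_j$ are independent with mean $1$.

Choose $p\in(1,2]$ with $pc^2<1$. Since $\max_j\epsilon_j\to0$, Taylor's formula gives, uniformly in $j$,

$$\mathbb E\Lambda_j^p=\Big(1+\tfrac{p(p-1)}2\sigma^2\epsilon_j^2+O(\epsilon_j^3)\Big)^{L_j}\le J^{\,p(p-1)c^2+o(1)}.$$

Also $\mathbb E|\Lambda_j-1|^p\le1+\mathbb E\Lambda_j^p\le2\mathbb E\Lambda_j^p$. The von Bahr–Esseen inequality now yields

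$$\mathbb E\Big|J^{-1}\sum_j\Lambda_j-1\Big|^p\le4J^{(p-1)(pc^2-1)+o(1)}\longrightarrow0.$$

So the law of $U'$ tends to that of $V$ in total variation. The same calculation with $-\epsilon_j$ applies to $U''$.

Given $\eta>0$, choose a set $E_0$ depending on finitely many coordinates with $P(V\in E\triangle E_0)<\eta$. For large $J$, the sequences $U',U'',V$ agree on those coordinates. Therefore

$$
\begin{aligned}
P(U'\in E,\ U''\in E)&\ge P(V\in E_0)-P(U'\in E_0\setminus E)-P(U''\in E_0\setminus E)\\
&\ge P(V\in E)-3\eta-o(1).
\end{aligned}
$$

Let $\eta\to0$. ∎

## Appendix B. Proofs of main propositions and corollaries

### Proof of Proposition 1

Work on the event where $D_t=o(t)$ and $S_t^\pm/t\to v_\pm$. By Lemma 2, every limit point of $z_t/t$ lies in $[v_-,v_+]$.

Suppose $\limsup_t z_t/t>\epsilon$ for some $\epsilon>0$, so that $v_+>\epsilon$. Choose $k$ with $z_k>\epsilon k$, so large that $D_t$ and $|S_t^+-v_+t|$ are at most $\epsilon t/4$ for all $t\ge k$. If $t\ge k$ and $x_r\ge0$ for all $k\le r<t$, then

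$$\min_ix_{i,t}\ge z_k+S_t^+-S_k^+-D_t\ge\epsilon k+v_+(t-k)-\tfrac34\epsilon t>0.$$

By induction $x_t\ge0$ for all $t\ge k$. Hence $z_t/t\to v_+$, and (2) gives the first case.

If $\liminf_t z_t/t<0$, the symmetric argument gives the second case. Otherwise $z_t/t\to0$, so $\mathcal C$ occurs and $v_-\le0\le v_+$. ∎

### Proof of Proposition 2(a)

Let $p=(1-\mu)\max(\theta,1-\theta)$ be the probability of the likelier unambiguous signal, and take $h_t=\log t/(6\log(1/p))$. Put $r_j=\lceil3h_{j^2}\rceil$. Consider the event that this signal occurs at all the dates $j^2+1,\dots,j^2+r_j$. For large $j$ these events are independent, with probabilities $p^{r_j}\ge p/j$. So almost surely infinitely many of them occur.

Each such run moves $z$ by $r_j$, which exceeds $h_{j^2}+h_{j^2+r_j}+2K$ for large $j$. By Lemma 3(ii), $P(E_h)=0$. Thus $D_t>h_t$ infinitely often, almost surely on $\mathcal C$, and (2) gives the first claim.

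Now let the biases be equal and $0<\theta<1$. Fix $a\in(0,1)$, and take $h_t=a(c_++c_-)\log t$ and $t_j=\lfloor j^{1/a}\rfloor$. Let $B_j$ be the event that, at some date $t\in[t_j,t_{j+1}]$, society is not split or $D_t>h_t$. If this has not already happened at $t_j$, then

$$\max_ix_{i,t_j}\le ac_+\log t_j\qquad\text{or}\qquad-\min_ix_{i,t_j}\le ac_-\log t_j.$$

Consider the first alternative, and put $d=\lfloor ac_+\log t_j\rfloor+1$. For $t\ge t_j$,

$$\max_ix_{i,t}\le\max_ix_{i,t_j}+S_t^+-S_{t_j}^+.$$

So $B_j$ occurs if $S_t^+-S_{t_j}^+$ reaches $-d$ by date $t_{j+1}$. A path that ends on first reaching $-d$ has $d$ more down-steps than up-steps. Its probability is therefore $\rho_+^d$ times its probability under the walk with the two step probabilities interchanged. That walk has negative drift, and $(t_{j+1}-t_j)/d\to\infty$, so it reaches $-d$ in time with probability tending to $1$. For large $j$, it follows that

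$$P(B_j\mid\mathcal F_{t_j})\ge\tfrac12\rho_+^d\ge\tfrac12\rho_+t_j^{-a}\ge\frac{\rho_+}{2j}.$$

The second alternative gives the bound $\rho_-/(2j)$ in the same way. By the conditional Borel–Cantelli lemma, almost surely infinitely many $B_j$ occur. Lemma 3(i) then gives $P(E_h)=0$. Let $a\uparrow1$ along a sequence and use (2). ∎

### Proof of Proposition 2(b)

By conditioning, we may take the network to be deterministic. Then $x_t$ is a Borel function of the sequence $U$.

*Step 1: a narrow window.* Take $h_t=A\phi(t)$, where $0<A<2\sigma$ if the biases are equal and $0<A<\sigma$ otherwise. By (2), it suffices to show that $P(E_h)=0$. Suppose not.

With equal biases, put $w(x)=\min_ix_i$ and $I_t=[-h_t,0]$. Otherwise put $w(x)=\pi^\top x$ and $I_t=[-h_t-K,h_t+K]$. In both cases there is an $A'<2\sigma$ such that $I_t$ has length at most $A'\phi(t)$ for large $t$.

By Lemma 3 and Egorov's theorem, there are a date $T$ and a Borel set $E$ of sequences with $P(U\in E)>0$ on which

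$$w(x_t)\in I_t\ \text{ for all }t\ge T,\qquad\text{and}\qquad x_t/t\to0\ \text{ uniformly}. \tag{6}$$

Choose $c<1$ and $R$ with $2c\sigma\sqrt{1-1/R}>A'$. Let $x'$ and $x''$ solve (3) from the given priors, driven by the sequences $U'$ and $U''$ of Lemma 4. By monotonicity, $x'_k\ge x''_k$ for all $k$.

*Step 2: the gain over one block.* Condition on the chosen block $j$, and write $r=R^{j-1}$, $t=R^j$, $L=L_j$ and $\epsilon=\epsilon_j$. All estimates below are as $J\to\infty$, uniformly in $j$. In particular, $\epsilon\to0$ and $\epsilon L\to\infty$.

For $r<k\le t$, since $q'_{i,k-1}\ge q''_{i,k-1}$,

$$\xi'_{i,k}-\xi''_{i,k}\ \ge\ \nu_{i,k}:=2\cdot\mathbb 1\{Q_{-\epsilon}(q''_{i,k-1})<V_k\le Q_\epsilon(q''_{i,k-1})\}.$$

Let $d_k$ be the vector with entries $2q''_{i,k-1}-1$, and let $\mathbb E_{k-1}$ denote expectation given $V_1,\dots,V_{k-1}$. Then $\mathbb E_{k-1}\nu_{i,k}=4\epsilon F(q''_{i,k-1})$ and $\mathbb E_{k-1}\xi''_{i,k}=2Q_{-\epsilon}(q''_{i,k-1})-1$. By (5),

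$$\mathbb E_{k-1}\nu_k=2\epsilon(\sigma^2\mathbf 1+\kappa d_k),\qquad \mathbb E_{k-1}\xi''_k=d_k+O(\epsilon).$$

The matrices $\Phi(k,t)$ are deterministic and stochastic. Hence each entry of $\sum_k\Phi(k,t)(\nu_k-\mathbb E_{k-1}\nu_k)$ is a sum of $L$ martingale differences, each with second moment $O(\epsilon)$ by Jensen's inequality. The corresponding sum for $\xi''$ has terms with second moment $O(1)$. Chebyshev's inequality and (4) give

$$x'_t-x''_t\ \ge\ \sum_{k=r+1}^t\Phi(k,t)\nu_k=2\sigma^2\epsilon L\,\mathbf 1+2\kappa\epsilon\sum_{k=r+1}^t\Phi(k,t)d_k+O_P(\sqrt{\epsilon L}), \tag{7}$$

$$\sum_{k=r+1}^t\Phi(k,t)d_k=x''_t-\Phi(r,t)x''_r+O(\epsilon L)+O_P(\sqrt L). \tag{8}$$

*Step 3: the contradiction.* On $\{U''\in E\}$, (6) gives $\|x''_t\|+\|x''_r\|=o(L)$. So on this event (8) is $o_P(L)$, and (7) becomes

$$x'_t-x''_t\ge(2\sigma^2-o_P(1))\,\epsilon L\,\mathbf 1.$$

Since $L=(1-1/R)t$ and $\log\log t=\log J+O(1)$,

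$$2\sigma^2\epsilon L=2c\sigma\sqrt{2L\log J}=\big(2c\sigma\sqrt{1-1/R}+o(1)\big)\phi(t).$$

Therefore, outside an event of probability $o(1)$, $U''\in E$ implies $w(x'_t)-w(x''_t)>A'\phi(t)$. If also $U'\in E$, then both $w(x'_t)$ and $w(x''_t)$ lie in $I_t$, which is impossible. Hence $P(U'\in E,\ U''\in E)\to0$, contradicting Lemma 4. ∎

### Proof of Proposition 2(c)

Run (3) for all states at once, with the same network and the same sequence $U$. By exogeneity, this gives the correct law in each state. Let $\mathcal C_\theta$ be the centrist event in state $\theta$.

Take $\theta<\theta'$, with scores $x$ and $x'$. Passing from $\theta$ to $\theta'$ raises every $q_i^\pm$ by $\epsilon=(1-\mu)(\theta'-\theta)$. By monotonicity $x'\ge x$, and so

$$\xi'_{i,k}-\xi_{i,k}\ge2\cdot\mathbb 1\{q_{i,k-1}<U_k\le q_{i,k-1}+\epsilon\}.$$

Given the whole network and $U_1,\dots,U_{k-1}$, the right side has mean $2\epsilon$. By (4) and the Hoeffding–Azuma inequality, applied conditionally on the network,

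$$P(x'_{1,t}-x_{1,t}\le\epsilon t)\le e^{-\epsilon^2t/8}.$$

Thus almost surely $x'_{1,t}-x_{1,t}>\epsilon t$ for all large $t$, and $P(\mathcal C_\theta\cap\mathcal C_{\theta'})=0$. In a family of events whose pairwise intersections are null, at most countably many have positive probability. ∎

### Proof of Proposition 3

In every case $\ell_t=o(t)$, so $\Delta_t\to0$ by Lemma 1 and (2), and Proposition 1 applies. If the state is not bistable, its third case can occur only when $\frac12\in\{\bar y_l,\bar y_r\}$, and the conclusion follows.

Suppose the state is bistable. Lemma 1 and (2) give, almost surely,

$$t\Delta_t\le\ell_t+O(1),\qquad\limsup_t\frac{t\Delta_t}{\phi(t)}\le\lambda\limsup_t\frac{\ell_t}{\phi(t)}.$$

In cases (a), (b) and (c), the corresponding part of Proposition 2 therefore gives $P(\mathcal C)=0$. So one of the first two cases of Proposition 1 holds.

In those two cases $z_t=S_t^\pm+O(1)$. By Lemma 1 and the law of the iterated logarithm, $x_{i,t}=v_\pm t+O(\ell_t+\phi(t))$. The stated rate follows from (2). ∎

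### Proof of Corollary 1

In items 1 and 2, the diagonal entries and the entries on a fixed strongly connected graph are bounded below by some $\varepsilon>0$. Every product of $n-1$ consecutive matrices then has all entries at least $\varepsilon^{n-1}$, so its Dobrushin coefficient is at most $1-\varepsilon^{n-1}$. Hence $\ell_t$ is bounded, and Proposition 3(a) applies. In particular, $\delta(W^k)\le C\varrho^k$ for some $C$ and some $\varrho\in(0,1)$.

In item 3, the invariant vector of $W$ satisfies Assumption 1. We have $\Phi(k,t)=\mathbb E[W^Z]$, where $Z$ is a sum of independent Bernoulli variables with means $\varepsilon_k,\dots,\varepsilon_{t-1}$. By convexity,

$$\delta(\Phi(k,t))\le C\,\mathbb E\varrho^Z\le C\big(1-(1-\varrho)\varepsilon_t\big)^{t-k}.$$

So $\ell_t=O(1/\varepsilon_t)$, and Proposition 3(b) and (c) apply. ∎

### Proof of Proposition 4

In all three constructions, $T$ is a large integer, and the off-diagonal entries of $W_t$ lie in $[0,\bar w]$, where $\bar w=\min(1-b,\frac12)$. Such matrices have the form required in Section 3.1. Put $\omega_t=(W_t)_{12}+(W_t)_{21}$. Then $W_t$ multiplies the difference of the two coordinates of a vector by $1-\omega_t$, so

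$$\delta(\Phi(k,t))=\prod_{r=k}^{t-1}(1-\omega_r),\qquad\ell_{t+1}=(1-\omega_t)\ell_t+1. \tag{9}$$

Any initial score $(H,-H')$ with $H,H'>0$ is obtained from the priors $(1+bH,1)$ and $(1,1+bH')$. Whenever $x_{1,t}\ge0>x_{2,t}$, we have $\xi_{t+1}=(\zeta^+_{t+1},\zeta^-_{t+1})^\top$. Note also that $\zeta_k^+-\zeta_k^-=2\chi_k$.

**Part (a).** Write $A=A_++A_-$ with $A_\pm>c_\pm$. Let $H_t^\pm=A_\pm\log(t+T)$ and $x_0=(H_0^+,-H_0^-)^\top$. Let $\tau$ be the first date at which $x_{1,t}\ge0>x_{2,t}$ fails. Before $\tau$, an agent listens to the other only when her own score is too extreme:

$$(W_t)_{12}=\frac{\max(x_{1,t}-H_t^+,0)}{D_t},\qquad(W_t)_{21}=\frac{\max(-x_{2,t}-H_t^-,0)}{D_t}.$$

From $\tau$ on, both weights equal $\bar w$. For $t<\tau$,

$$x_{1,t+1}=\min(x_{1,t},H_t^+)+\zeta^+_{t+1},\qquad x_{2,t+1}=\max(x_{2,t},-H_t^-)+\zeta^-_{t+1}.$$

Each numerator in the rule is thus at most $1$, and when it is positive, $D_t$ exceeds the corresponding $H_t^\pm$. So the weights are at most $\bar w$ for large $T$.

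Iterating the recursions gives, for $1\le t\le\tau$,

$$x_{1,t}=\min_{0\le k<t}\big(H_k^++S_t^+-S_k^+\big),\qquad x_{2,t}=\max_{0\le k<t}\big(-H_k^-+S_t^--S_k^-\big).$$

By the gambler's ruin formula and a union bound over $k$,

$$P(\tau<\infty)\le\sum_{k\ge0}\big(\rho_+^{H_k^+}+\rho_-^{H_k^-}\big)=\sum_{k\ge0}\big((k+T)^{-A_+/c_+}+(k+T)^{-A_-/c_-}\big).$$

This is below $\eta$ for large $T$. Since $c_\pm$ are continuous in the state, one value of $T$ works on a neighborhood of $\theta$.

On $\{\tau=\infty\}$, we have $\|x_t\|\le D_t\le A\log(t+T)+2$. By (2), $\mathcal C$ occurs and $\limsup_t t\Delta_t/\log t\le A/2$.

It remains to bound $\ell_t$. On $\{\tau=\infty\}$, $D_{t+1}=(1-\omega_t)D_t+2\chi_{t+1}$. Hence $D_t\ge2Y_t\ge\lambda\ell_t-O(\log t)$ by Lemma 1, and $\ell_t=O(\log t)$. On $\{\tau<\infty\}$, (9) shows that $\ell_t$ is bounded.

**A common construction for (b) and (c).** Take $H_t=\lambda c\,\phi(t+T)$ in part (b). In part (c), take $H_t=\lambda c\,(t+T)$ with $\lambda c<\min(v_+,-v_-)$. Let $x_0=(H_0,-H_0)^\top$ and

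$$(W_t)_{12}=\frac{v_+-(H_{t+1}-H_t)}{2H_t},\qquad(W_t)_{21}=\frac{-v_--(H_{t+1}-H_t)}{2H_t}.$$

For large $T$, these weights lie in $(0,\bar w]$. They are chosen so that

$$W_t\binom{H_t}{-H_t}+\binom{v_+}{v_-}=\binom{H_{t+1}}{-H_{t+1}}. \tag{10}$$

Subtracting the two coordinates gives $H_{t+1}=(1-\omega_t)H_t+\lambda$. Comparison with (9) shows that $0\le H_t/\lambda-\ell_t\le H_0/\lambda$. So $\ell_t\sim H_t/\lambda$, as required in both parts.

Define

$$e_t=\sum_{k=1}^t\Phi(k,t)\binom{\zeta_k^+-v_+}{\zeta_k^--v_-}.$$

By (10) and induction on $t$,

$$\|e_t\|<H_t\ \text{ for all }t\quad\Longrightarrow\quad x_t=(H_t,-H_t)^\top+e_t\ \text{ for all }t. \tag{11}$$

**Part (b).** We have $e_{1,t}-e_{2,t}=2\sum_{k\le t}\delta(\Phi(k,t))(\chi_k-\lambda)$, and $\sum_{k\le t}\delta(\Phi(k,t))^2\le\ell_t\le c\phi(t+T)$. Hoeffding's inequality gives

$$P\big(|e_{1,t}-e_{2,t}|>(t+T)^{1/3}\big)\le2\exp\Big(-\frac{(t+T)^{2/3}}{2c\,\phi(t+T)}\Big).$$

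The sum of these bounds over $t$ tends to $0$ as $T\to\infty$. So, with probability tending to $1$,

$$|e_{1,t}-e_{2,t}|\le(t+T)^{1/3}\quad\text{for all }t. \tag{12}$$

Next let $\bar e_t=\frac{1+\kappa}2e_{1,t}+\frac{1-\kappa}2e_{2,t}$. With these weights, the average of $v_+$ and $v_-$ is $m+\kappa\lambda=0$, and the average of $\zeta_k^+$ and $\zeta_k^-$ is $f(U_k)$. Substituting the entries of $W_t$ gives

$$\bar e_{t+1}-\bar e_t=f(U_{t+1})+\kappa\,\frac{H_{t+1}-H_t}{2H_t}\,(e_{1,t}-e_{2,t}).$$

Because $\phi(t)/t$ is eventually decreasing, $0\le(H_{t+1}-H_t)/H_t\le1/(t+T)$ for large $T$. On the event (12), summation therefore yields

$$\|e_t\|\le|\bar e_t|+|e_{1,t}-e_{2,t}|\le\Big|\sum_{k\le t}f(U_k)\Big|+3(t+T)^{1/3}.$$

Pick $\sigma'\in(\sigma,\lambda c)$. The variables $f(U_k)$ are centered with variance $\sigma^2$. By the law of the iterated logarithm, the probability that $|\sum_{k\le t}f(U_k)|\le\sigma'\phi(t+T)$ for all $t$ tends to $1$ as $T\to\infty$.

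For large $T$, then, both (12) and the hypothesis of (11) hold with probability at least $1-\eta$. On that event, $\|x_t\|\le2H_t=o(t)$ and $D_t=2H_t+O(t^{1/3})$. Part (b) follows from (2).

**Part (c).** Keep the network and the numbers $v_\pm$ computed at $\theta$. Let the true state be any $\theta'$ with $2(1-\mu)|\theta'-\theta|\le\lambda c/2$. Each coordinate of $e_t$ has mean $2(1-\mu)(\theta'-\theta)t$ and is a sum of $t$ independent terms, each with range at most $2$. By Hoeffding's inequality and a union bound,

$$\|e_t-2(1-\mu)(\theta'-\theta)t\,\mathbf 1\|\le(t+T)^{2/3}\quad\text{for all }t,$$

except on an event of probability at most $4\sum_{t\ge1}\exp(-\frac12(t+T)^{1/3})$. For large $T$, this probability is below $\eta$, and the displayed bound implies the hypothesis of (11). Then $D_t=2\lambda c\,t+O(t^{2/3})$, and (2) gives $\Delta_t\to\lambda c$. ∎
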